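# Shallow fast attention retrieves no better than one layer of hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

Sub-quadratic attention mechanisms hash, sparsify or compress their keys, and a transformer can combine them across many layers. We prove, without complexity assumptions, that these combinations retrieve no better than a single layer of hashing. The theorem holds for every notion of similarity between queries and keys: a shallow parallel computation that detects a related pair with work $P$ yields a hashing layer with work $P\cdot N^{o(1)}$. The model allows arbitrary local computation, data-dependent addressing and exact low-rank attention. Other large sums must tolerate a small relative error, and the theorem is false without such a condition.

It follows that approximating one softmax head takes $N^{2-o(1)}$ work in this model. Approximate nearest neighbor attention with factor $c$ takes $N^{1+1/(2c^2-1)-o(1)}$ work. The optimal time–space trade-off for hashing also binds every decoder, however adaptive, that reads a cache built in small depth.

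## 1 Introduction

Attention lets each of $N$ queries find a related key by comparing it with all $N$ keys. An efficient substitute must avoid most of these comparisons. Hashing does this directly: tokens go into buckets, and only tokens that share a bucket are compared.

A multi-layer model appears to have more options. It can summarize the context, choose hash functions from the summary, route tokens, mix them and try again. A lower bound for one hash table says nothing about such strategies. We show that, in a broad regime, they gain at most a factor $N^{o(1)}$.

### 1.1 Fast attention and MPC

Sanford et al. [25] related transformers to Massively Parallel Computation (MPC), using about $N^2$ machines to simulate a softmax layer. Liu et al. [16] introduced Approximate Nearest Neighbor Attention (ANNA), which runs in time $N^{1+3/c^2+o(1)}$ for approximation factor $c$. They showed that ANNA-transformers correspond to MPC with a sub-quadratic number of machines, and that they simulate low-rank attention. Their work leaves three questions.

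1. Is softmax attention strictly stronger? The evidence so far is conditional on the Strong Exponential Time Hypothesis [1]. It also needs efficient local computation, whereas both models allow arbitrary local functions.
2. How much work does ANNA need as a function of $c$?
3. Hashing subsumes low-rank attention. Does it subsume every fast way of retrieving?

### 1.2 Our contributions

We answer these questions for *summing protocols* (Section 3). Such a protocol has $P$ machines with $w$ bits of state each. They communicate through $R$ rounds of hash tables, whose bucket sums have relative error $1/w$, and through $G$ exact global sums. The protocol is *shallow* if $w^R(G+1)=N^{o(1)}$. This includes polylogarithmic width with $o(\log N/\log\log N)$ rounds.

**Theorem 1.1 (Informal version of Theorems 4.1 and 4.2).** *Fix any distribution of related query–key pairs. If a shallow protocol with $P$ machines detects one such pair among unrelated tokens, then one hashing layer finds the pair with $P\cdot N^{o(1)}$ comparisons. Its success probability is at least the protocol's advantage minus $o(1)$ if $G=0$, and at least $N^{-o(1)}$ in general.*

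Thus lower bounds for hashing become lower bounds for whole architectures.

**Theorem 1.2 (Informal version of Corollaries 5.2–5.4).**

- *A shallow protocol that approximates one softmax head of dimension $O(\log^2N)$ to error $1/3$ needs $N^{2-o(1)}$ machines.*
- *A shallow implementation of ANNA needs $N^{1+1/(2c^2-1)-o(1)}$ machines.*
- *Suppose a shallow prefill, with any polynomial amount of work and $G=0$, builds a cache of near-linear size. Then a decoder must read $N^{1-\rho^2-o(1)}$ entries to detect a key of correlation $\rho$.*

The same tools give a small-depth, error-tolerant case of the Match3 conjecture of [24] (Theorem 5.5).

We do not separate softmax from ANNA-transformers that rely on exact sums in buckets of every size. That would give wire lower bounds for circuits with symmetric gates, the obstacle discussed in [7]. Theorem 1.1 itself fails in that setting (Remark 4.4).

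### 1.3 Other related works

Lower bounds for hashing appear in [11, 17, 19], and for its time–space trade-off in [3]. They assume that the algorithm is a bucketing scheme, or that it makes at most two probes. Our hashing layers are the bucketing codes of [11] and the locality-sensitive filters of [5]. The closest precursor of our decoding theorem is the expansion-based bound of Panigrahy et al. [20] for low-contention dynamic data structures.

The closest results for batch retrieval concern Orthogonal Vectors. Choudhury et al. [8] prove that constant-depth Boolean circuits need $N^{2-\varepsilon}$ wires in dimension $N^\varepsilon$; see also [9, 15]. We claim no novelty for near-quadratic bounds against such circuits. Our contribution is a reduction to hashing that holds for every pair distribution and has a converse. It also permits adaptive addressing and adaptively chosen exact sums, so the protocols can compute parity and majority.

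Ding [10] separates top-$k$ attention from full attention by a switching lemma. That model scores all pairs, and its hard task is aggregation. Chen et al. [7] prove depth lower bounds that use the causal mask. Our bounds concern the cost of finding the right key, and need no mask.

We borrow several ideas. Examining the first gate that depends on a whole planted structure is Rossman's method [22]; see also [2]. Estimating sums by random ORs goes back to [12]. Restrictions were combined with communication bounds to handle a few symmetric gates in [27].

## 2 Preliminaries

### 2.1 Attention and retrieval

A softmax head maps queries, keys and values to the outputs
$$\sum_j e^{\langle q_i,k_j\rangle}v_j\Big/\sum_j e^{\langle q_i,k_j\rangle}.$$
An ANNA head with parameters $r,c$ outputs a convex combination of the values. We use only two of its properties [16]: keys within distance $r$ of the query get positive weight, and keys beyond distance $cr$ get weight zero. Element-wise maps are arbitrary and may depend on position.

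Let $\Omega$ be finite, and let $\nu$ be any distribution on $\Omega\times\Omega$. An input consists of query tokens $x_1,\dots,x_N$ and key tokens $y_1,\dots,y_N$. A *query slot* is a pair $(i,a)\in[N]\times\Omega$, and *applying* it overwrites $x_i$ with $a$. Key slots are defined in the same way.

Let $\bar\nu$ be the law of the slots $((i,a),(j,b))$, where $i,j$ are uniform, $(a,b)\sim\nu$, and these three choices are independent. For a set $A$ of query slots, or of key slots, write $\mu(A)$ for its marginal probability.

**Definition 2.1 (Planted retrieval).** In a *null* input all tokens are independent. Queries follow the first marginal of $\nu$, and keys follow the second. A *planted* input is a null input to which an independent pair of slots from $\bar\nu$ has been applied. The task is to accept planted inputs and reject null inputs.

Our main example is $\nu_\rho$ on $\{\pm1\}^d$. Here $a$ is uniform, and independently for each coordinate $t$, $b_t=a_t$ with probability $(1+\rho)/2$.

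### 2.2 Three known tools

Circuits have AND and OR gates of unbounded fan-in and free negations. Inputs count as gates. A $p$-random restriction independently leaves each variable free with probability $p$, and otherwise fixes it uniformly.

**Fact 2.2 ([23, 13], after unfolding the circuit into a formula).** There is a constant $C\ge1$ with the following property. If $f$ has a circuit of depth $D$ with $\Gamma\ge4$ gates, then a $p$-random restriction of $f$ has decision-tree depth at least $t$ with probability at most $(p(C\log\Gamma)^D)^t$.

**Fact 2.3 (Two-function hypercontractivity [18]).** If $r,s>0$ and $rs=\rho^2$, then all sets $A$ of query slots and $B$ of key slots satisfy
$$\bar\nu_\rho(A\times B)\le\mu(A)^{1/(1+r)}\mu(B)^{1/(1+s)}.$$
The usual statement concerns subsets of the cube. The version for slots follows by fixing $i,j$ and applying Jensen's inequality.

For $n\equiv3\pmod4$ and $b\in\{0,1\}$, let $\pi_b$ be uniform on pairs $S,T\subseteq[n]$ with $|S|=|T|=(n+1)/4$ and $|S\cap T|=b$. A *rectangle* is a product of two families of subsets of $[n]$.

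**Fact 2.4 (Rectangle corruption [21], in the sharp form of [6]).** For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for all large $n$, every rectangle $E$ satisfies
$$\pi_1(E)\ge(1-\varepsilon)\pi_0(E)-2^{-c_\varepsilon n}.$$

## 3 Summing protocols and hashing layers

### 3.1 Summing protocols

**Definition 3.1 (Summing protocol).** A $(P,w,R,G)$-protocol has $P\ge N$ machines with $w$-bit states and shared randomness. We assume $R\ge1$ and $w\ge\log_2(NPR)$. Each initial state is a function of one token. The protocol performs $R$ table rounds and $G$ global sums in any fixed order.

- In a *table round*, each machine posts at most $w$ pairs (address, number) and reads at most $w$ addresses. Addresses have $w$ bits, and numbers are integers in $[0,2^w)$. If the numbers posted to an address in this round sum to $S$, its readers receive a common value in $[(1-1/w)S,(1+1/w)S]$.
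- In a *global sum*, each machine contributes an integer in $[0,2^w)$. All machines learn the exact total.

A machine's actions are arbitrary functions of its state. After each step, it updates its state by an arbitrary function of that state and of what it received. The final state of machine 1 determines acceptance. The *advantage* is
$$\Pr_{\rm planted}[\text{accepts under all admissible errors}]-\Pr_{\rm null}[\text{accepts under some admissible errors}].$$

A signed sum uses two addresses. Its error is then at most $1/w$ times the sum of the absolute values, which is the usual form of a floating-point guarantee.

The model contains the following computations. In each case $w$ is polynomial in the width, bit length, inverse tolerance and $\log N$.

- **ANNA with $\ell$ hash tables** [16, Algorithm 1] takes $O(1)$ rounds and $O(N\ell)$ machines, one per token and table.
- **Sparse attention with $\ell$ keys per query**, and logits of magnitude $O(w)$, takes $O(1)$ rounds and $O(N\ell)$ machines. A machine reads one query and one key–value pair bit by bit. It then posts its terms of the numerator and denominator. Softmax attention is the case $\ell=N$.
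- **Low-rank attention** as defined in [16], with rank $r$ and dimension $m$, takes $O(rm)$ global sums and no table rounds. It is exact.
- **An MPC round** takes one table round, with small failure probability. More generally, buckets with few items can be recovered exactly, by repeating the random coloring of Appendix B.3 $O(w)$ times.

### 3.2 Hashing layers

**Definition 3.2 (Hashing layer).** A hashing layer is an input-independent family of *buckets* $(A_c,B_c)$. Here $A_c$ is a set of query slots and $B_c$ is a set of key slots. Query $i$ is compared with key $j$ if some bucket contains both $(i,x_i)$ and $(j,y_j)$. The layer has

- *load* $\max_c\max\{\mu(A_c),\mu(B_c)\}$;
- *cost* $\sum_c(\mu(A_c)+\mu(B_c))$;
- *recall* $\bar\nu(\bigcup_cA_c\times B_c)$.

With load $\eta$ and cost $\ell$, a null input causes $N\ell$ bucket insertions and at most $N^2\eta\ell$ comparisons in expectation. The *all-pairs layer* has one bucket for each pair of positions. It has load $1/N$, cost $2N$ and recall $1$.

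## 4 Fast attention and hashing

### 4.1 Hashing can replace a summing protocol

**Theorem 4.1 (Reduction to hashing).** *Suppose a $(P,w,R,G)$-protocol has advantage $\gamma>0$ for $\nu$. Then there is a hashing layer with $2^{w^{O(1)}}$ buckets, load at most $\lambda/N$, cost at most $\lambda P/N$, and the following recall.*

*(a) If $G=0$, the recall is at least $\gamma-\lambda/N$, where $\lambda=w^{O(R)}$.*

*(b) For any $G$, the recall is at least $1/\lambda$, where $\lambda=(G+1)^4w^{O(R)}$.*

*The hidden constants are absolute in (a), and depend only on $\gamma$ in (b).*

*Proof sketch.* We expand the protocol into a network of two-input nodes. At a typical null input, each node is changed by few slots. For each node we make a bucket from the query slots that change one of its inputs and the key slots that change the other. If the planted slots share no bucket, then no node depends on both of them. This proves (a).

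An exact sum can depend on every token, so (b) needs more. We prepare many candidate pairs at once. If the recall is small, then after a few candidates are exposed, each machine depends on at most one remaining slot. The global sums then act as a short protocol for set disjointness, which is impossible. Full proofs are in Appendices A and B.

### 4.2 Two rounds are as good as many

Call $\nu$ *testable* if some set $\mathcal T\subseteq\Omega^2$ has probability $1-o(1)$ under $\nu$ and probability $o(N^{-2})$ under the product of its marginals.

**Theorem 4.2 (Depth collapse).** *Let $\nu$ be testable, with tokens of at most $w$ bits. A shallow $(P,w,R,0)$-protocol with advantage $\gamma$ can be replaced by a $(PN^{o(1)},w^{O(1)},2,0)$-protocol with advantage $\gamma-o(1)$. Its first round is a hashing layer, and its second is an OR.*

So, for $G=0$, hashing determines the work exponent of every testable retrieval task.

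### 4.3 Hashing can replace a cache

At decoding time, the keys have been processed before the query arrives. A *cache scheme* runs a $(P,w,R,0)$-protocol on $y_1,\dots,y_N$ and stores the final states of $S$ designated machines. A decoder then receives a query $a$ and adaptively reads at most $t$ stored states. Its computation and memory are unlimited.

In the null case, $a$ is independent of the keys. In the planted case, $(a,y_j)\sim\nu$ for a uniform $j$. Advantage is defined as before.

**Theorem 4.3 (Reduction for caches).** *A cache scheme with advantage $\gamma$ yields $S$ buckets with recall at least $\gamma-3/N$. Each query lies in at most $t$ buckets, and every bucket has $\mu(B_c)\le w^{O(R)}/N$.*

The work $P$ enters only through $w\ge\log P$, so the prefill may use full softmax attention. The $t$ reads may be spread over any number of layers and chain-of-thought steps.

**Remark 4.4 (Both restrictions are needed).** The algorithms of [26, 14] detect a pair from $\nu_\rho$ in time $O(N^{1.7})$ for every constant $\rho>0$. For small $\rho$, this beats every hashing layer, by the calculation in Theorem 5.1. These algorithms are built from fast matrix products. Such products have constant depth when exact unbounded additions are available, and logarithmic Boolean depth otherwise. One table round simulates $\lfloor\log_2w\rfloor$ levels of a fan-in-two circuit. Hence a reduction with loss $N^{o(1)}$ can allow neither exact sums in all buckets nor $C\log N/\log w$ rounds for every constant $C$.

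## 5 Lower bounds for retrieval and reasoning tasks

### 5.1 Softmax attention and ANNA

Write $\Lambda=(G+1)^{12}w^{O(R)}$. For shallow protocols, $\Lambda=N^{o(1)}$.

**Theorem 5.1.** *For every $d$ and $\rho\in(0,1]$, a protocol with constant advantage for $\nu_\rho$ has $P\ge N^{2/(1+\rho)}/\Lambda$.*

*Proof.* Take the layer of Theorem 4.1(b), and put $\theta=1/(1+\rho)\ge1/2$. By Fact 2.3 and the load bound,
$$\bar\nu_\rho(A_c\times B_c)\le(\mu(A_c)\mu(B_c))^\theta\le(\lambda/N)^{2\theta-1}(\mu(A_c)+\mu(B_c)).$$
Summing over buckets gives $1/\lambda\le(\lambda/N)^{2\theta-1}\lambda P/N$. Hence $P\ge N^{2\theta}/\lambda^3$. ∎

**Corollary 5.2 (Softmax needs quadratic work).** *There is a softmax head on $2N$ tokens, with dimension $O(\log^2N)$ and values in $\{0,1\}$, for which the following holds. Any protocol that, on each input, approximates all its outputs to within $1/3$ with probability $2/3$ has $P\ge N^{2-o(1)}/\Lambda$.*

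*Proof.* Take $d=\lceil\log^2N\rceil$ and $\rho=(\log N)^{-1/3}$. Let $\xi\in\mathbb Z+\frac12$ be nearest to $\rho d/2$. A query token $x$ has query $(6\ln N)(x,1)$, key $0$ and value $0$. A key token $y$ has query $0$, key $(y,-\xi)$ and value $1$.

The output at $x_i$ is within $N^{-2}$ of the indicator that $\langle x_i,y_j\rangle>\xi$ for some $j$. By Hoeffding's inequality, with probability $1-o(1)$ the planted pair exceeds $\xi$ and no other pair does. One more round therefore gives advantage $1/3-o(1)$. Apply Theorem 5.1. ∎

In particular, fix $c>\sqrt3$ and a depth $L$, and let $\varepsilon>0$ be small enough. Then no $L$-layer ANNA-transformer of width $N^\varepsilon$ that tolerates relative error $N^{-\varepsilon}$ approximates this head. This remains true after inserting $N^\varepsilon$ exact low-rank layers of rank $N^\varepsilon$. Indeed, such a model has $P\le N^{1+3/c^2+o(1)}$ and $\Lambda=N^{O(\varepsilon L)}$.

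**Corollary 5.3 (The cost of ANNA).** *Fix $c>1$ and $\delta>0$. For a suitable radius $r$, in dimension $\lceil\log^2N\rceil$, a protocol that determines with probability $2/3$ which outputs of an ANNA head are nonzero has $P\ge N^{1+1/(2c^2-1)-\delta}/\Lambda$.*

*Proof.* Choose constants with $1-\rho<\sigma<1/c^2$, and set $r^2=2\sigma d$. Use every token as its own query and key. Give query tokens value $0$ and key tokens value $1$.

With probability $1-o(1)$, the planted pair is within distance $r$ and all other pairs are beyond $cr$. Then some query token has a nonzero output exactly in the planted case. Apply Theorem 5.1 with $\rho$ close to $1-1/c^2$. ∎

This is the exponent achieved for near neighbor search in [4]. The corollary also gives a strict hierarchy. If $c'^2>6c^2-3$, shallow error-tolerant ANNA-transformers with factor $c'$ cannot simulate a single head with factor $c$.

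### 5.2 Decoding from a cache

**Corollary 5.4.** *Fix $\rho\in(0,1)$ and $u,v\ge0$. If a shallow cache scheme with $S\le N^{1+u}$ and $t\le N^v$ has constant advantage for $\nu_\rho$, then*
$$\sqrt v+\rho\sqrt u\ge\sqrt{1-\rho^2}.$$

*Proof.* Let $r>0$ and $s=\rho^2/r$. Theorem 4.3 gives $\sum_c\mu(A_c)\le t$. By Fact 2.3 and concavity,
$$\Omega(1)\le t^{1/(1+r)}S^{r/(1+r)}N^{-1/(1+s)+o(1)}.$$
Thus $v+r(1+u)\ge(1+r)/(1+s)$, which rearranges to
$$(v+ru)(1+\rho^2/r)\ge1-\rho^2.$$
The infimum of the left side over $r$ is $(\sqrt v+\rho\sqrt u)^2$. ∎

For $\rho=1-1/c^2$, this is the trade-off $c^2\sqrt v+(c^2-1)\sqrt u\ge\sqrt{2c^2-1}$ that hashing attains [3]. Here it holds with no restriction on the query algorithm.

### 5.3 Match3

Match3 asks whether three input numbers sum to zero modulo $M$. Sanford et al. [24] conjectured that it forces some size parameter of a softmax transformer to be polynomial.

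A *pairwise transformer* has $P$ tokens, including padding, and $L$ layers. Its states have $w\ge\log_2(NPL)$ bits. In each layer, token $u$ receives $w$ sums $\sum_v\phi_{u,v,h}(s_u,s_v)$, $h\in[w]$, each with relative error $1/w$. It then updates its state arbitrarily. The functions $\phi$ are arbitrary, with integer values in $[0,2^w)$. This includes error-tolerant softmax attention with logits $O(w)$ and any mask.

**Theorem 5.5.** *Let $M\ge N^4$. Suppose a pairwise transformer decides Match3 on $3N$ numbers, under all admissible errors, with probability $2/3$. Then $P\ge N^2/w^{O(L)}$. In particular, without padding, $w\ge N^{\Omega(1/L)}$.*

The proof is in Appendix C. The full conjecture also covers exact rounding and polynomial depth, and we do not prove it.

## 6 Conclusion and future work

For retrieval by shallow, error-tolerant models, one hashing layer is as efficient as any combination of fast attention mechanisms, up to a factor $N^{o(1)}$. The cost of retrieval is therefore set by the geometry of the related pairs.

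Two problems remain. The first is to raise the recall in Theorem 4.1(b) to $\gamma-o(1)$. The second is to understand exact sums in many buckets of intermediate size, where matrix multiplication begins to outperform hashing.

## A From protocols to buckets

### A.1 Replacing bucket sums by ORs

In an *OR-protocol*, a table round lets each machine *mark* at most $w$ addresses and read at most $w$ addresses. A reader learns only whether the address was marked. Global sums are unchanged.

**Lemma A.1.** *Every summing protocol is simulated by a randomized OR-protocol with the same $P,R,G$ and width $w^{O(1)}$. On each input, with probability at least $1-1/N$, the simulation reproduces a run with admissible errors.*

*Proof.* Replace each address $\alpha$ by addresses $(\alpha,j,t)$, for $0\le j\le3w$ and $t\in[K]$. A post of the number $y$ marks $(\alpha,j,t)$ with probability $1-e^{-y/2^j}$, using fresh independent coins.

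Let $S<2^{3w}$ be the true sum at $\alpha$. Then $(\alpha,j,t)$ stays unmarked with probability $e^{-S/2^j}$, independently over $t$. Let $f_j$ be the unmarked fraction at scale $j$. At most $RPw$ addresses receive posts during a run. For a suitable $K=O(w^3)$, Hoeffding's inequality gives
$$|f_j-e^{-S/2^j}|\le\frac1{100w}$$
at all addresses and scales, with probability at least $1-1/N$. Assume this event.

The reader takes the least $j$ with $f_j\ge1/4$ and uses the estimate $-2^j\ln f_j$. Such a $j$ exists because $j=3w$ qualifies. If $S=0$, the estimate is $0$.

Otherwise put $z=S/2^j$. If $j=0$, then $z\ge1$. If $j>0$, minimality gives $e^{-2z}<0.26$, so $z>1/2$. Both $f_j$ and $e^{-z}$ are at least $0.24$. Hence $|\ln f_j+z|\le1/(24w)\le z/w$, as required. ∎

The advantage falls by at most $2/N$. We fix the randomness without lowering it further, and rename the new width $w$. It now suffices to treat deterministic OR-protocols.

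### A.2 Sensitivity

For a function $f$ of independent tokens, put
$$I_f(X)=\sum_i\Pr[\text{resampling token }i\text{ changes }f\mid X].$$

**Lemma A.2.** *Consider a circuit of depth $D\ge1$ with $\Gamma\ge4$ gates, whose inputs are Boolean functions of single tokens. For each integer $s\ge1$, with probability at least $1-2^{-s}$, all gates $f$ satisfy $I_f(X)\le s(\log\Gamma)^{O(D)}$.*

*Proof.* Put $p=\frac12(C\log\Gamma)^{-D}$ and $t=s+\lceil\log_2\Gamma\rceil+2$. Draw independent inputs $Y^0,Y^1$ and a uniform bit string $b$. Set $X_i=Y_i^{b_i}$ and $X'_i=Y_i^{1-b_i}$. Then $X$ and $X'$ are independent inputs.

Fix a gate $f$. Let $Z$ count the positions $i$ at which replacing $X_i$ by $X'_i$ changes $f$. For fixed $Y^0,Y^1$, the gate is a depth-$D$ circuit in $b$, and $Z$ is its sensitivity at $b$.

Leave each coordinate free with probability $p$, and fix the others according to $b$. This is a $p$-random restriction. A binomial variable with mean at least $t$ has median at least $t$. So if $Z\ge t/p$, then with probability at least $1/2$ at least $t$ sensitive coordinates stay free. The restricted function then has decision-tree depth at least $t$. By Fact 2.2,
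$$\Pr[Z\ge t/p]\le2^{1-t}.$$

Given $X$, the variable $Z$ is a sum of independent indicators with mean $I_f(X)$. If $I_f(X)\ge2t/p\ge8$, Chebyshev's inequality gives $Z\ge t/p$ with probability at least $1/2$. Therefore $\Pr[I_f(X)\ge2t/p]\le2^{2-t}$. A union bound over the gates finishes the proof. ∎

### A.3 The network of a protocol

Fix a deterministic OR-protocol with $G=0$. Fix binary trees of depth at most $w$ on the machines and on the addresses. We identify their vertices with sets $I$ of machines and sets $J$ of addresses. Write $\ast$ for either root.

The *nodes* of the network are the machine states $s_u$, together with the following quantities in each round:

- $\mathrm{Mark}(\alpha,I)$, which says whether some machine in $I$ marks $\alpha$;
- $\mathrm{Ask}(\alpha,I)$, which says whether some machine in $I$ reads $\alpha$;
- $\mathrm{Reply}(\alpha,I)=\mathrm{Ask}(\alpha,I)\wedge\mathrm{Mark}(\alpha,\ast)$;
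- $\mathrm{Got}(u,J)=\{\alpha\in J:\mathrm{Reply}(\alpha,\{u\})=1\}$;
- $\mathrm{View}(u)=(s_u,\mathrm{Got}(u,\ast))$.

Initial states are sources. Every other node is a function of one or two earlier nodes, as follows.

- At leaves, Mark and Ask are functions of a state, and Got is a function of a Reply. At other vertices, each is a function of its two children.
- At the root, Reply is computed by its definition. Elsewhere it equals $\mathrm{Ask}(\alpha,I)\wedge\mathrm{Reply}(\alpha,\mathrm{parent}(I))$.
- A view has the two inputs shown, and the next state is a function of the view.

Call a node *binary* if it has two inputs. Each node is an input of at most two binary nodes.

For an input $X$ and a node $h$, let $A_h$ be the set of query slots whose application to $X$ changes $h$. Define $B_h$ in the same way for key slots, and put $\sigma_h=\mu(A_h)+\mu(B_h)$. Call $X$ *$\eta$-calm* if $\sigma_h\le\eta$ for every node $h$.

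For every binary node with inputs $h,h'$, form the buckets $(A_h,B_{h'})$ and $(A_{h'},B_h)$. Let $\mathcal H(X)$ be the resulting hashing layer. It has $2^{O(w)}$ buckets.

**Lemma A.3.** *For each integer $s\ge1$, a null input is $\eta$-calm with probability at least $1-2^{-s}$, where $\eta=sw^{O(R)}/N$. If $X$ is $\eta$-calm, then $\mathcal H(X)$ has load at most $\eta$ and cost*
$$\sum_{\text{binary nodes}}(\sigma_h+\sigma_{h'})\le\ell:=O(w^2RP)\,\eta.$$

*Proof.* Every function of $2w$ bits has a DNF of size $2^{O(w)}$. Mark and Ask are ORs of functions of states. The answer to a machine's $j$-th read is the OR, over $\alpha$, of the condition that this read names $\alpha$ and $\mathrm{Mark}(\alpha,\ast)=1$. The next state is a function of $w$ state bits and $w$ answer bits.

So a single circuit of depth $O(R)$ and size $2^{O(w)}$ computes all these bits from the initial states. Each node is determined by at most $2w$ of its gates. Lemma A.2 gives the first claim, and the load bound is immediate.

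For the cost, apply one slot to $X$. Suppose Mark, Ask or Reply changes at $(\alpha,I)$. Then some machine $u\in I$ has a changed view, and $u$ uses $\alpha$ in one of the two runs. Suppose instead that $\mathrm{Got}(u,J)$ changes. Then the view of $u$ changes, and $J$ contains an address that $u$ reads in one of the two runs. Finally, if a state entering a round changes, so does that machine's view.

A machine uses $O(w)$ addresses per round, and both trees have depth at most $w$. Hence the number of changed inputs of binary nodes is $O(w^2)$ times the number of changed views. Integrate this inequality over slots. There are $RP$ views, each with $\sigma_h\le\eta$, which gives the bound. ∎

Two slots *conflict at $X$* if some binary node has one input changed by the first slot and its other input changed by the second. Here each slot is applied to $X$ alone. A query slot and a key slot conflict exactly when they share a bucket of $\mathcal H(X)$.

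**Lemma A.4.** *Take slots at distinct positions, no two of which conflict at $X$. Let Boolean variables indicate which of them are applied. Then every node depends on at most one variable.*

*Proof.* Otherwise, take the first node that depends on two variables. It must be binary, and its inputs must be nonconstant functions of two different single variables. Each input therefore changes when its own slot alone is applied to $X$. So these two slots conflict. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4.1(a)

Use Lemma A.3 with $s=w$. Let $\kappa$ be the largest recall of $\mathcal H(X)$ over calm inputs $X$.

Draw a null input $X$ and an independent planted pair of slots. Suppose the slots do not conflict, and neither one alone changes the final state of machine 1. By Lemma A.4, applying both does not change that state either. Therefore
$$\gamma-2/N\le\Pr[\text{planting changes the output}]\le2^{-w}+\kappa+\eta.$$
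Fix a calm $X$ that attains $\kappa$. Then $\mathcal H(X)$ is an input-independent layer with the required load, cost and recall. ∎

### B.2 Proof of Theorem 4.1(b)

The all-pairs layer proves the claim whenever $\lambda P\ge2N^2$. So we may assume that $N$ is large in terms of $\gamma$. The deterministic OR-protocol $\Pi$ then has advantage at least $\gamma/2$.

**Guessing the totals.** A list $\tau$ of values for the $G$ global sums has $\beta=2wG$ bits. Let $\Pi_\tau$ be the protocol in which machines receive these values in place of the true totals. Global sums then become local state updates, which we compose with the preceding updates. Thus $\Pi_\tau$ has $R$ table rounds and no global sums, and Appendix A.3 applies to it.

Let $F_\tau(X)$ list the totals of the contributions that machines make in $\Pi_\tau$. By induction on the steps, $F_\tau(X)=\tau$ holds if and only if $\tau$ is the true list of totals on $X$. In that case $\Pi_\tau$ and $\Pi$ have the same run.

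**Parameters.** Put $\varepsilon=\gamma/8$ and $e=\beta+w$. Choose $n\equiv3\pmod4$, with $n=O_\gamma(w(G+1))$, large enough that Fact 2.4 applies and
$$2^{2\beta}\,9^e\,2^{-c_\varepsilon n}\le\varepsilon.\tag{1}$$
Take $\eta$ and $\ell$ from Lemma A.3 with $s=\beta+2n+w$. Let $\kappa$ be the largest recall of the layer $\mathcal H(X)$ of $\Pi_\tau$, over all $\tau$ and all $X$ that are calm for $\Pi_\tau$.

We show that the following inequalities cannot all hold:
$$n^2\le N/2,\qquad\eta\ell\le\frac1{36n^2},\qquad\kappa\le\frac1{12n}.\tag{2}$$
This suffices. Indeed, $\eta\ell\le(G+1)^2w^{O(R)}P/N^2$. So if either of the first two fails, then $\lambda P\ge2N^2$ for $\lambda=(G+1)^4w^{O(R)}$. If the third fails, some $\mathcal H(X)$ is the required layer. Assume (2) from now on.

**Candidate pairs.** Draw a null input $X$ and $n$ independent pairs of slots from $\bar\nu$, indexed by $[n]$. A *pattern* $\zeta$ assigns one of three choices to each index in some set $U\subseteq[n]$: neither slot, the query slot only, or the key slot only. Let $X^\zeta$ result from applying the chosen slots in order of index.

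For fixed $\zeta$, the input $X^\zeta$ has the null distribution and is independent of the pairs outside $U$. There are $4^n$ patterns. So with probability at least $1-2^\beta4^n2^{-s}\ge1-1/N$, every $X^\zeta$ is calm for every $\Pi_\tau$.

**Exposing conflicts.** For each $\tau$, build a tree of patterns, starting from the empty pattern. At a pattern $\zeta$, look for two slots with unassigned indices that conflict at $X^\zeta$ in the network of $\Pi_\tau$. If there are none, $\zeta$ is a leaf. Otherwise take the first such conflict, and branch on the three choices for each of its one or two indices.

At a fixed calm input, the two slots of a fresh pair conflict with probability at most $\kappa$. A fresh pair contains a slot that changes $h$ with probability at most $\sigma_h$. So two independent fresh pairs have a conflict between them with probability at most
$$\sum_{\text{binary nodes}}2\sigma_h\sigma_{h'}\le\eta\sum_{\text{binary nodes}}(\sigma_h+\sigma_{h'})\le\eta\ell.$$

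Fix a possible sequence of $e$ branching steps, including their indices and choices. The input at each step depends only on $X$ and the pairs used in earlier steps. Hence the probability that every step has a calm input and its specified conflict is at most the product of the bounds above. Summing over all sequences gives at most
$$(3n\kappa+9n^2\eta\ell)^e\le2^{-e}.$$

Take a union bound over $\tau$, and add the probability that calmness fails. With probability at least $1-2/N$, all the trees have depth less than $e$.

The $2n$ slots have distinct positions with probability at least $1-n^2/N\ge1/2$. Condition on this from now on. Call the outcome *good* if all the trees have depth less than $e$. It is good with probability at least $1-4/N$.

**Rectangles.** Fix a good outcome. For $S,T\subseteq[n]$, let $X^{S,T}$ result from applying the query slots indexed by $S$ and the key slots indexed by $T$.

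Fix $\tau$. Each leaf of its tree fixes membership in $S$ and $T$ on the assigned indices. It leaves all other membership bits free, so it defines a subcube of pairs $(S,T)$. There are at most $9^e$ such subcubes. They are pairwise disjoint, and they cover all pairs with $S\cap T=\emptyset$.

On a leaf's subcube, Lemma A.4 shows that each state of $\Pi_\tau$ depends on at most one membership bit. This includes the states between table rounds, since each is a function of a view or of an initial state. It also holds on the whole subcube, including pairs that intersect.

Split the contributions to each global sum into those that depend on a bit of $S$ and the rest. This gives
$$F_\tau(X^{S,T})=f(S)+g(T),$$
where $f$ takes at most $2^\beta$ values. Moreover, the output of $\Pi_\tau$ depends only on $S$ or only on $T$. So the part of the subcube where $F_\tau=\tau$ and $\Pi_\tau$ rejects is a disjoint union of at most $2^\beta$ rectangles, one for each value of $f$.

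Rectangles from different $\tau$ are disjoint, because the true list of totals is unique. In all, we have at most $2^{2\beta}9^e$ disjoint rectangles. The protocol $\Pi$ rejects throughout each of them, and together they contain every rejected pair with $S\cap T=\emptyset$. Summing Fact 2.4 over these rectangles and using (1),
$$\Pr_{\pi_1}[\Pi\text{ rejects }X^{S,T}]\ge\Pr_{\pi_0}[\Pi\text{ rejects }X^{S,T}]-2\varepsilon.$$

Finally, average over $X$ and the candidate pairs. Under $\pi_0$, the input $X^{S,T}$ has exactly the null distribution. Under $\pi_1$, it has exactly the planted distribution. So the advantage of $\Pi$ is at most $2\varepsilon+4/N<\gamma/2$, a contradiction. ∎

### B.3 Proof of Theorem 4.2

Take the layer of Theorem 4.1(a). Here $\lambda=N^{o(1)}$, and the cost is at most $\ell=\lambda P/N$. Delete from all buckets every slot that lies in more than $w\ell$ of them. By Markov's inequality, the recall falls by at most $1/w$. Color the key positions independently and uniformly with $\lceil w\lambda\rceil$ colors.

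For each key $y_j$ and each bucket $c$ containing it, one machine posts $1$ to the addresses
$$(c,\ \mathrm{color}(j),\ t,\ t\text{-th bit of }y_j)\qquad\text{for all }t.$$
For each query, each bucket containing it, and each color, one machine reads the corresponding addresses. Suppose that, for every $t$, exactly one of the two addresses is nonzero. Then the machine has recovered an actual key, and it tests whether the pair lies in $\mathcal T$. The second round takes the OR of these tests.

This uses $O(Nw^2\ell\lambda)=PN^{o(1)}$ machines. A null input is accepted with probability $o(1)$.

Suppose the planted slots share a bucket, and take the first such bucket. It contains at most $\lambda$ other keys in expectation. With probability at least $1-1/w$, none of them has the planted key's color, and that key is recovered. The advantage is therefore at least $\gamma-\lambda/N-2/w-o(1)$. ∎

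### B.4 Proof of Theorem 4.3

Apply Lemma A.1 and fix all randomness, including the decoder's. The advantage is at least $\gamma-2/N$. By Lemma A.3, null keys $Y$ are $w^{O(R)}/N$-calm with probability at least $1-1/N$.

For each stored state $c$, let $A_c$ contain the queries on which the decoder reads $c$ when the keys are $Y$. Let $B_c$ contain the key slots that change $c$ at $Y$. Each query lies in at most $t$ of the sets $A_c$. If $Y$ is calm, then $\mu(B_c)\le w^{O(R)}/N$.

Suppose the query and the planted key slot share no bucket. By induction on the reads, the decoder has the same run before and after planting. So the expected recall, over $Y$, is at least $\gamma-2/N$. Some calm $Y$ therefore gives recall at least $\gamma-3/N$. ∎

## C Proof of Theorem 5.5

Let $X$ be uniform in $\mathbb Z_M^{3N}$. It contains a zero-sum triple with probability $O(1/N)$. Choose a uniform position in each third of the input, and a uniform triple with $a_1+a_2+a_3=0$. For $z\in\{0,1\}^3$, let $X^z$ have $a_j$ written at the $j$-th chosen position whenever $z_j=1$.

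The construction of Lemma A.1 replaces every sum by $w^{O(1)}$ ORs over $v$, whose terms are functions of $(s_u,s_v)$. For large $N$, we can fix the randomness so that the outputs on $X^{000}$ and $X^{111}$ differ with probability at least $1/4$.

The *record* of token $u$ in a layer consists of $s_u$ and, for each of its ORs, the least $v$ whose term is $1$, if there is one. The record determines the next state. Each record is determined by $w^{O(1)}$ gates of one circuit of depth $O(L)$ and size $2^{w^{O(1)}}$.

By Lemma A.2, the following holds for all but a $1/N$ fraction of inputs. A random replacement within any given third changes any given record, or the output, with probability at most $\eta=w^{O(L)}/N$.

Consider one of the three faces $z_j=0$. If a record depends on both variables of this face, then at some corner both incident edges change it. Any two of $a_1,a_2,a_3$ are independent. So each corner is a uniform input, and its two edges are independent random replacements.

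Hence, except with probability $O(1/N+PL\eta^2+\eta)$, both of the following hold:

- every record depends on at most one variable on each face $z_j=0$;
- no edge at $000$ changes the output.

Assume both. We prove by induction that every state depends on at most one variable on the whole cube. This is clear for the initial states.

Suppose it holds for the states entering a layer, and fix a token $u$. At most one edge at $000$ changes its record. Say the edges for $z_2$ and $z_3$ do not. Then on the three faces the record is a function of $z_1$ alone. In particular, it is the same at $100$, $110$ and $101$. Also, $s_u$ is part of the record and depends on at most one variable. So $s_u$ is a function of $z_1$ on the whole cube.

On the face $z_1=1$, each term of each OR therefore depends on at most one of $z_2,z_3$. Its value at $111$ equals its value at $110$ or at $101$. The first term equal to $1$ has the same index at those two corners, or is absent at both. So the same is true at $111$. The record, and hence the next state, is a function of $z_1$ alone. This completes the induction.

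The output thus depends on at most one variable, and no edge at $000$ changes it. So it is constant on the cube. It follows that
$$1/4\le O(1/N+PL\eta^2+\eta),$$
which gives $P\ge N^2/w^{O(L)}$. ∎
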